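\documentclass{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nr}[1]{\Vert #1\Vert}
\newcommand{\ty}{\tilde y}

\title{Online Convex Optimization over Intersections:\\ Tight Bounds for Projection, Separation\\ and Linear Optimization Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization over an intersection of $m$ convex sets. Each set can be queried only through its own projection, separation or linear optimization oracle, and every point played must lie in all of the sets. We determine the dimension-free oracle complexity of this problem. Let $\kappa$ be the ratio between the radii of a ball containing the sets and a ball contained in them. Up to logarithmic factors, the total number of calls that is necessary and sufficient for average regret $\epsilon$ is $(m\kappa^{2/3}+\sqrt m\,\kappa)/\epsilon^2$ with projections, $(m\kappa^{2/3}+\kappa^2)/\epsilon^2$ with separation, and $m\kappa^2/\epsilon^4$ with linear optimization. For fixed $m$ the bounds are tight up to constants and the oracles may be mixed: one deterministic algorithm makes the optimal number of calls to every set simultaneously.

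In particular, with $T$ calls per set over $T$ rounds, the minimax regret over two sets is $\Theta(\sqrt\kappa\,T^{3/4})$ with linear optimization and $\Theta(\sqrt{\kappa T})$ with projections. For many sets with separation oracles, the known bound $O(\kappa\sqrt T)$ improves to $\tilde O(\kappa^{1/3}\sqrt T)$ at the same total cost. The upper bounds hold for adaptive regret. The lower bounds hold for static regret, randomized learners, and linear losses fixed in advance.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks a point $x_t$ from a convex compact set $\K\subset\reals^n$ on each of $T$ rounds and then pays a convex loss $f_t(x_t)$. Its \emph{adaptive regret} \cite{HS09} is
\[
\max_{[s,e]\subseteq[T]}\Big\{\sum_{t=s}^e f_t(x_t)-\min_{u\in\K}\sum_{t=s}^e f_t(u)\Big\},
\]
and its \emph{static regret} is the term with $[s,e]=[1,T]$. Online gradient descent \cite{Z03} keeps both at $O(\sqrt T)$ if $\K$ has a projection oracle (PO). Projection-free methods use cheaper oracles. With $O(T)$ calls to a linear optimization oracle (LOO), Hazan and Kale \cite{HK12} obtained static regret $O(T^{3/4})$, and Garber and Kretzu \cite{GK22} obtained the same bound for adaptive regret. This rate was recently shown to be optimal in high dimension \cite{A26,S26,WGKT26}. With $O(T)$ calls to a separation oracle (SO), Garber and Kretzu obtained adaptive regret $O(\kappa\sqrt T)$, where $\kappa=R/r$ and $\K$ lies between balls of radii $r$ and $R$; see also \cite{M22,LBGH23,HA25}.

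These results assume an oracle for the entire feasible set. Often, however, the feasible set is a list of requirements,
\[
\K=\K_1\cap\dots\cap\K_m,
\]
and only the individual requirements have cheap oracles. A matrix may be required to have small nuclear norm (a cheap LOO), bounded entries (a cheap PO) and small spectral norm (a cheap SO). Garber and Kretzu point out that SOs for the $\K_i$ can be merged into an SO for $\K$, whereas LOOs cannot be merged in any simple way. The same difficulty arises for projections. Even for SOs, it is not clear that merging is the best use of the oracles. We therefore ask:
\begin{center}
\emph{How many calls to the oracles of the individual sets does it take\\ to learn over their intersection without ever leaving it?}
\end{center}

\paragraph*{The difficulty:} Splitting methods for offline problems use projections \cite{KBB18} or LOOs \cite{GPL18,YFC19,BPW22} of the individual sets, but their iterates only approach feasibility. Online methods with long-term constraints \cite{MJY12,GK24} also allow violations. Exact feasibility can be restored by scaling towards the center of the inner ball, but this multiplies the error by $\kappa$. Running the LOO method of \cite{GK22} on each set at the resulting finer accuracy multiplies its number of calls by $\kappa^4$.

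It also does not suffice to approximate each projection coarsely with an offline solver. For gradient steps of length $\rho$, the regret analysis tolerates an increase of $O(\rho^2)$ in the squared distance to the comparator. A point at distance $\rho$ from the exact projection can cause an increase of order $R\rho$.

\paragraph*{Contributions:} We answer the question for all three oracles. Below, $\epsilon$ is the regret divided by $GRT$, where $G$ is the Lipschitz constant of the losses. Tables \ref{tab:1} and \ref{tab:2} summarize the results.
\begin{enumerate}
\item For any mixture of oracles we give a deterministic algorithm which, for fixed $m$, calls each PO $O(\kappa/\epsilon^2)$ times, each SO $O(\kappa^2/\epsilon^2)$ times, and each LOO $O(\kappa^2/\epsilon^4)$ times (Theorem \ref{thm:mixed}). A weak oracle for one set thus does not increase the number of calls to another. The case $m=1$ recovers both full-information adaptive regret bounds of \cite{GK22}.
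\item For large $m$, merging the oracles is suboptimal. Randomized algorithms need only $\tilde O((m\kappa^{2/3}+\kappa^2)/\epsilon^2)$ SO calls, or $\tilde O((m\kappa^{2/3}+\sqrt m\,\kappa)/\epsilon^2)$ PO calls, in total (Theorem \ref{thm:many}). Their feasibility and regret guarantees hold with probability one.
\item We prove matching lower bounds for randomized learners (Theorem \ref{thm:lower}). Each of the three counts in item 1 is necessary already for two sets, even when the second set is known explicitly.
\end{enumerate}

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
 & PO & SO & LOO\\\hline
Calls per set, fixed $m$ & $\kappa/\epsilon^2$ & $\kappa^2/\epsilon^2$ & $\kappa^2/\epsilon^4$\\\hline
Total calls, any $m$ & $(m\kappa^{2/3}+\sqrt m\,\kappa)/\epsilon^2$ & $(m\kappa^{2/3}+\kappa^2)/\epsilon^2$ & $m\kappa^2/\epsilon^4$\\\hline
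\end{tabular}
\caption{Minimax oracle complexity for $m\ge2$, $\kappa\ge24$ and $T^{-1/2}\lesssim\epsilon\lesssim1$. The first row is tight up to constants, and the second up to logarithmic factors.}\label{tab:1}
\end{table}

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
Oracles & Best earlier dimension-free bound known to us & This work (tight)\\\hline
PO & $\kappa\sqrt T$, by using each PO as an SO in \cite{GK22} & $(\kappa^{1/3}+\kappa^{1/2}m^{-1/4})\sqrt T$\\\hline
SO & $\kappa\sqrt T$ \cite{GK22} & $(\kappa^{1/3}+\kappa m^{-1/2})\sqrt T$\\\hline
LOO & $T^{3/4}$, for a single set only \cite{HK12,GK22} & $\kappa^{1/2}T^{3/4}$\\\hline
\end{tabular}
\caption{Regret with $mT$ calls in total and exact feasibility. We omit the factor $GR$, logarithmic factors, and the trivial cap at $T$.}\label{tab:2}
\end{table}

All of these statements concern the dimension-free complexity, and the lower bounds need a large dimension. In low dimension one can do better. For example, Mhammedi \cite{M24} obtains regret $\tilde O(\sqrt{nT}+\kappa n)$ with $\tilde O(T)$ calls to an SO for $\K$.

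We build on several earlier ideas. The outer loop, blocked gradient descent with close infeasible projections, is that of \cite{GK22}. The inner method of Section \ref{sec:mixed} is a linearized augmented Lagrangian scheme. Its separate accounting of oracles is in the spirit of sliding methods \cite{L16,LZ16}, and its aggregation of cuts goes back to Haugazeau \cite{H68}. The expressions $m\kappa^{2/3}+\sqrt m\,\kappa$ and $m\kappa^{2/3}+\kappa^2$ first appeared in the offline minimization of a maximum of $m$ functions to accuracy $1/\kappa$, in work of Carmon et al.\ \cite{CJJS21} and Asi et al.\ \cite{ACJJS21}. From them we take the use of softmax weights that are stable in a small ball, together with rejection sampling and variance reduction inside that ball. Our procedures differ from theirs in that they produce infeasible projections.

The lower bounds use the standard method of hiding a chain in a random frame and distributing its links at random \cite{NY83,WS16,CJJS21}. The LOO instance adapts the chain of slightly shrunk atoms and the decoy ball of Weibel et al.\ \cite{WGKT26}. The bound $\kappa^2/\epsilon^2$ for a single SO is the classical argument of \cite{NY83}, included for completeness. The new point in the other bounds is that the cost of reconciling the sets must be paid afresh $1/\epsilon^2$ times.

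\section{Preliminaries}

\subsection{Notation, oracles and assumptions}

We write $\nr{\cdot}$ for the Euclidean norm and $\ball$ for the unit ball. The losses are convex, have subgradients of norm at most $G$, and may depend on the learner's past plays. Our algorithms use one subgradient per round, taken at the point played.

Let $\C$ be convex and compact. A PO for $\C$ returns the point of $\C$ nearest to the query. An LOO returns a minimizer over $\C$ of a given linear function. An SO, given $p$, either reports that $p\in\C$ or returns a unit vector $g$ with $\ip gp>\ip gu$ for all $u\in\C$. Each oracle is a fixed map, and a \emph{call} is one query to one set.

\begin{assumption}\label{ass}
$\K=\K_1\cap\dots\cap\K_m$, where each $\K_i$ is convex and compact and $r\ball\subseteq\K_i\subseteq R\ball$. The radii are known, and $\kappa=R/r$.
\end{assumption}

\begin{observation}\label{obs}
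If $\C\supseteq r\ball$ is convex and compact and $\dist(z,\C)\le\zeta$, then $\frac{r}{r+\zeta}z\in\C$.
\end{observation}

Indeed, if $z=v+\zeta w$ with $v\in\C$ and $w\in\ball$, then $\frac r{r+\zeta}z=\frac r{r+\zeta}v+\frac\zeta{r+\zeta}(rw)$.

\subsection{Basic algorithmic tools}

\subsubsection{Two offline methods}

\begin{lemma}[Frank-Wolfe; Theorem 2 in \cite{J13}]\label{lem:fw}
Let $0\in\C\subseteq R\ball$, $p\in\reals^n$ and $\gamma>0$. Applied to $\frac12\nr{v-p}^2$, the Frank-Wolfe method finds, within $O(1+R^2/\gamma)$ LOO calls, a point $v\in\C$ with $\ip{p-v}{u-v}\le\gamma$ for all $u\in\C$.
\end{lemma}

\begin{lemma}[Prox-SVRG \cite{XZ14}]\label{lem:svrg}
Let $Z_1,\dots,Z_m$ be convex and $L$-smooth on $\reals^n$, let $\pi$ be a positive probability vector, and let $H$ be closed and $\mu$-strongly convex, with a computable proximal map. One stage of Prox-SVRG, sampling from $\pi$, evaluates $O(m+L/\mu)$ gradients $\nabla Z_i$. It multiplies the expected optimality gap for $\sum_i\pi_iZ_i+H$ by at most a universal constant smaller than $1$.
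\end{lemma}

\subsubsection{Online gradient descent with close infeasible projections}

Fix an integer $B$ with $4\le B\le T$, and put
\[
\rho=R/\sqrt B,\qquad\delta=\rho/R\le1/2,\qquad\K_\delta=(1-\delta)\K.
\]
The notation $\tilde O$ hides factors polynomial in $\log(m\kappa B)$. The following definition relaxes the corresponding notion in \cite{GK22} by allowing an additive error.

\begin{definition}\label{def:cip}
A \emph{close infeasible projection} (CIP) procedure takes a point $y$ with $\dist(y,\K)\le4\rho$ and returns $x\in\K$ and $\ty\in\reals^n$ such that
\[
\nr{x-\ty}\le3\rho\qquad\text{and}\qquad\nr{\ty-u}^2\le\nr{y-u}^2+132\rho^2\quad\text{for all }u\in\K_\delta.
\]
\end{definition}

\begin{algorithm}[ht]
\KwData{block length $L=\lceil T/B\rceil$, step size $\eta=\rho/(GL)$, a CIP procedure}
$x_1\gets0$, $\ty_1\gets0$\\
\For{each block $b=1,2,\dots$ of $L$ rounds (the last may be shorter)}{
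Play $x_b$ throughout the block, and let $\nabla_b$ be the sum of the observed subgradients\\
$(x_{b+1},\ty_{b+1})\gets\mathrm{CIP}(\ty_b-\eta\nabla_b)$
}
\caption{Blocked online gradient descent}\label{alg:ogd}
\end{algorithm}

\begin{lemma}\label{lem:ogd}
Algorithm \ref{alg:ogd} plays only points of $\K$, invokes the CIP procedure at most $B$ times, and has adaptive regret at most $160\,GRT/\sqrt B$.
\end{lemma}

\begin{proof}
Since $\nr{\eta\nabla_b}\le\rho$ and $\nr{x_b-\ty_b}\le3\rho$, every input to the procedure is admissible. Fix an interval and $u^*\in\K$, and let $u=(1-\delta)u^*$. Expanding $\nr{\ty_b-\eta\nabla_b-u}^2$ and using Definition \ref{def:cip} gives
\[
2\eta\ip{\nabla_b}{x_b-u}\le\nr{\ty_b-u}^2-\nr{\ty_{b+1}-u}^2+(1+132+6)\rho^2.
\]
We have $\nr{\ty_b-u}^2\le(2R+3\rho)^2\le13R^2$ and $B\rho^2=R^2$. So the blocks contained in the interval contribute at most $76R^2/\eta\le152\,GRT/\sqrt B$ to the linearized regret against $u$. At most two other blocks meet the interval, and they contribute at most $4GRL\le4GRT/\sqrt B$. Replacing $u$ by $u^*$ adds at most $G\rho T=GRT/\sqrt B$.
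\end{proof}

Average regret $\epsilon$ therefore takes $B=O(1/\epsilon^2)$ invocations. It remains to implement one invocation cheaply.

\section{A Deterministic Algorithm via a Mixture of Oracles}\label{sec:mixed}

Let $I$ index the sets given by a PO or an LOO. Let $\K_0$ be the intersection of the remaining sets, so that one SO call for $\K_0$ costs at most one call to each of them. In this section we weaken Assumption \ref{ass}: if $1\in I$, then $\K_1$ need only contain the origin instead of $r\ball$.

\subsection{Warm-started projections via an SO}

We will need to project a slowly moving sequence of points onto $\K_0$. To avoid starting over each time, we carry one aggregated inequality from each projection to the next. Call a pair $(c,b)\in\reals^n\times\reals$ \emph{valid} if $\ip cu\le b$ for all $u\in\K_0$, and define
\[
\Phi_p(c,b)=\ip cp-(1-\delta)b-\tfrac12\nr c^2 .
\]

\begin{algorithm}[ht]
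\KwData{point $p$, valid pair $(c,b)$}
\While{true}{
Replace $(c,b)$ by its nonnegative multiple that maximizes $\Phi_p$, and set $v\gets p-c$\\
Call the SO of $\K_0$ at $v$. If $v\in\K_0$, \textbf{return} $v$ and $(c,b)$\\
Otherwise, with $g$ the returned vector, set $(c,b)\gets(c,b)+\delta r\,(g,\ip gv)$
}
\caption{Warm-started projection via an SO}\label{alg:so}
\end{algorithm}

\begin{lemma}\label{lem:so}
Algorithm \ref{alg:so} returns $v\in\K_0$ with $\ip{p-v}{u-v}\le0$ for all $u\in(1-\delta)\K_0$. Suppose it is run on $p_1,\dots,p_k$, starting from $(0,0)$ and passing each returned pair to the next run. Let $v_j$ and $(c_j,b_j)$ be the outputs. Then the total number of calls is at most
\[
k+\frac1{(\delta r)^2}\Big(\dist^2\big(p_1,(1-\delta)\K_0\big)+\sum_{j=2}^k\big(\nr{p_j-p_{j-1}}^2+4\delta\ip{c_j}{v_j}\big)\Big).
\]
\end{lemma}

\begin{proof}
Both updates preserve validity. For a valid pair and $u\in(1-\delta)\K_0$,
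\begin{equation}\label{eq:weak}
\Phi_p(c,b)\le\ip c{p-u}-\tfrac12\nr c^2\le\tfrac12\nr{p-u}^2.
\end{equation}
Rescaling does not decrease $\Phi_p$. A returned vector $g$ has $\ip gv>r$, because $r\ball\subseteq\K_0$. Adding it therefore increases $\Phi_p$ by $\delta^2r\ip gv-(\delta r)^2/2\ge(\delta r)^2/2$. By \eqref{eq:weak} the algorithm terminates. Optimality of the scaling gives $\ip cv=(1-\delta)b$, and together with validity this proves the first claim.

The increase of $\Phi$ in the first run is bounded by \eqref{eq:weak}. For $j\ge2$, we use $p_j=c_j+v_j$ and $\ip{c_i}{v_i}=(1-\delta)b_i$ to write the increase in run $j$ as
\begin{align*}
\Phi_{p_j}(c_j,b_j)-\Phi_{p_j}(c_{j-1},b_{j-1})
&=\tfrac12\nr{c_j-c_{j-1}}^2+\ip{c_j-c_{j-1}}{v_j-v_{j-1}}+\ip{c_j}{v_{j-1}-v_j}\\
&\le\tfrac12\nr{p_j-p_{j-1}}^2+\delta b_j.
\end{align*}
The last step uses $\ip{c_j}{v_{j-1}}\le b_j$, which holds since $v_{j-1}\in\K_0$. Finally, $b_j\le2\ip{c_j}{v_j}$, and every call except the last of each run gains at least $(\delta r)^2/2$.
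\end{proof}

\subsection{Close infeasible projections onto an intersection}

For each $i\in I$ we keep a residual $s_i$. It is the accumulated difference between our iterates and certain points of $\K_i$. If the residuals stay $O(\rho)$ for $k$ iterations, then the average iterate is within $O(\rho/k)$ of every set, so about $\kappa$ iterations suffice. We measure a tuple $S=(s_i)_{i\in I}$ by
\[
\Psi(S)=\frac1{12q}\Big(\sum_{i\in I}\nr{s_i}^q\Big)^{2/q},\qquad q=2+2\ln m.
\]
Let $w(S)=\sum_i\nabla_{s_i}\Psi(S)$. For a vector $z$, write $S+z=(s_i+z)_{i\in I}$.

\begin{algorithm}[ht]
\KwData{point $y$; $k=\lceil13\kappa\sqrt q\,\rceil$, $\gamma=q\rho^2/k$}
$a_0\gets y$, $S_0\gets0$\\
\For{$j=1,\dots,k$}{
\For{$i\in I$}{
By one projection or by Lemma \ref{lem:fw}, find $v_{i,j}\in\K_i$ such that $e_{i,j}=s_{i,j-1}+a_{j-1}-v_{i,j}$ satisfies $\ip{e_{i,j}}{u-v_{i,j}}\le\gamma$ for all $u\in\K_i$
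}
$E_j\gets(e_{i,j})_{i\in I}$, $\;w_j\gets w(E_j)$, $\;p_j\gets a_{j-1}-w_j$\\
$a_j\gets$ output of Algorithm \ref{alg:so} on $p_j$, warm-started ($a_j\gets p_j$ if there is no SO set)\\
$S_j\gets E_j+(a_j-a_{j-1})$
}
$\ty\gets\frac1k\sum_{j=1}^k a_j$, $\;\zeta\gets\frac1k\max_{i\in I}\nr{s_{i,k}}$ (zero if $I=\emptyset$)\\
$z\gets\frac1k\sum_{j=1}^k v_{1,j}$ if $1\in I$, and $z\gets\ty$ otherwise\\
\textbf{return} $x=\frac r{r+2\zeta}z$ and $\ty$
\caption{CIP via a mixture of oracles}\label{alg:mixed}
\end{algorithm}

\begin{lemma}\label{lem:mixed}
Algorithm \ref{alg:mixed} is a CIP procedure. It makes $k$ calls to each PO, $k+O(\kappa^2)$ calls to each SO, and $O(k+\kappa^2B)$ calls to each LOO.
\end{lemma}

The proof uses three properties of $\Psi$.

\begin{lemma}\label{lem:psi}
For all tuples $S,S'$ and every vector $z$:
\begin{enumerate}
\item $\nabla_{s_i}\Psi(S)=\pi_is_i$, where $\pi_i\ge0$ and $\sum_i\pi_i\le1/(2q)$.
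\item $\Psi(S+z)\le\Psi(S)+\ip{w(S)}z+\frac14\nr z^2$, and $\nr{w(S+z)-w(S)}\le\frac12\nr z$.
\item $\Psi(S')\ge\Psi(S)+\ip{\nabla\Psi(S)}{S'-S}+\nr{w(S')-w(S)}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Psi$ is convex and continuously differentiable, with zero gradient at $0$. For $S\ne0$ let $N=(\sum_i\nr{s_i}^q)^{1/q}$. Then $\pi_i=(\nr{s_i}/N)^{q-2}/(6q)$. H\"older's inequality gives $\sum_i(\nr{s_i}/N)^{q-2}\le m^{2/q}\le3$, which proves item 1.

The second derivative of $\nr{s}^q$ in direction $z$ is at most $q(q-1)\nr s^{q-2}\nr z^2$, and $t\mapsto t^{2/q}$ is concave. So the second derivative of $t\mapsto\Psi(S+tz)$ is at most $(q-1)\sum_i\pi_i\nr z^2\le\frac12\nr z^2$ wherever $S+tz\neq0$. Thus $z\mapsto\Psi(S+z)$ is convex and $\frac12$-smooth, which is item 2.

Convexity and item 2 give
\[
\Psi(S)+\ip{\nabla\Psi(S)}{S'-S}+\ip{w(S)}z\le\Psi(S'+z)\le\Psi(S')+\ip{w(S')}z+\tfrac14\nr z^2.
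\]
Taking $z=2(w(S)-w(S'))$ proves item 3.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mixed}]
Fix $u\in\K_\delta$, and note that $s_{i,j-1}-e_{i,j}=v_{i,j}-a_{j-1}$. Lemma \ref{lem:psi} and the choice of $v_{i,j}$ give
\begin{align*}
\Psi(S_j)&\le\Psi(E_j)+\ip{w_j}{a_j-a_{j-1}}+\tfrac14\nr{a_j-a_{j-1}}^2,\\
\Psi(S_{j-1})&\ge\Psi(E_j)+\ip{w_j}{u-a_{j-1}}-\tfrac\gamma{2q}+\nr{w_j-w(S_{j-1})}^2.
\end{align*}
Put $c_j=p_j-a_j$, so that $w_j=a_{j-1}-a_j-c_j$. Then
\[
\ip{w_j}{a_j-u}=\tfrac12\nr{a_{j-1}-u}^2-\tfrac12\nr{a_j-u}^2-\tfrac12\nr{a_j-a_{j-1}}^2-\ip{c_j}{a_j-u}.
\]
Let $\Delta_j=\frac14\nr{a_j-a_{j-1}}^2+\nr{w_j-w(S_{j-1})}^2$. We subtract the two inequalities, insert the identity, and sum over $j$. Since $k\gamma/q=\rho^2$, for every $l\le k$ we obtain
\begin{equation}\label{eq:main}
\Psi(S_l)+\tfrac12\nr{a_l-u}^2+\sum_{j\le l}\big(\Delta_j+\ip{c_j}{a_j-u}\big)\le\tfrac12\nr{y-u}^2+\tfrac12\rho^2.
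\end{equation}
By Lemma \ref{lem:so}, every term on the left is nonnegative.

\emph{Correctness.} By \eqref{eq:main}, $\nr{a_l-u}^2\le\nr{y-u}^2+\rho^2$ for all $l$. By convexity the same bound holds for $\ty$. Next, $\dist(y,\K_\delta)\le4\rho+\delta R=5\rho$. Taking $u$ nearest to $y$ in \eqref{eq:main} gives
\begin{equation}\label{eq:small}
\Psi(S_k)+\sum_j\Delta_j\le13\rho^2,\qquad\nr{a_k-y}\le11\rho.
\end{equation}
Hence $\zeta\le\sqrt{156q}\,\rho/k\le\rho/\kappa$. We have $s_{i,k}=\sum_j(a_j-v_{i,j})$, and each $a_j$ lies in all the SO sets. So $\ty$ is within $\zeta$ of every $\K_i$, and within $\zeta$ of $z\in\K_1$. Observation \ref{obs} gives $x\in\K_i$ for $i\ge2$, and $x\in\K_1$ because $0\in\K_1$. Finally, $\nr{x-\ty}\le\zeta+2\kappa\zeta\le3\rho$.

\emph{Number of calls.} Each PO is called $k$ times. Each LOO is called $O(k+kR^2/\gamma)=O(k+\kappa^2B)$ times. For the SOs we bound the three quantities in Lemma \ref{lem:so}.

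First, $w(S_0)=0$, so $\dist(p_1,(1-\delta)\K_0)\le5\rho+\sqrt{\Delta_1}=O(\rho)$. Second, $S_{j-1}=E_{j-1}+(a_{j-1}-a_{j-2})$, so item 2 of Lemma \ref{lem:psi} gives
\[
\nr{p_j-p_{j-1}}\le\tfrac32\nr{a_{j-1}-a_{j-2}}+\nr{w_j-w(S_{j-1})}\le3\sqrt{\Delta_{j-1}}+\sqrt{\Delta_j}.
\]
By \eqref{eq:small}, the squares of these distances sum to $O(\rho^2)$. Third, \eqref{eq:main} with $u=0$, together with $\nr y\le3R$, gives
\[
\sum_j\ip{c_j}{a_j}\le\tfrac12\big(\nr y^2-\nr{a_k}^2+\rho^2\big)\le\nr y\,\nr{y-a_k}+\tfrac12\rho^2\le34R\rho.
\]
As $\delta R=\rho$, the number of calls is $k+O(\rho^2/(\delta r)^2)=k+O(\kappa^2)$.
\end{proof}

\subsection{The regret guarantee}

Lemmas \ref{lem:ogd} and \ref{lem:mixed} give our first result.

\begin{theorem}\label{thm:mixed}
Let each $\K_i$ be given by a PO, an SO or an LOO, and let $4\le B\le T$. Algorithm \ref{alg:ogd} with Algorithm \ref{alg:mixed} is deterministic, plays only points of $\K$, and has adaptive regret at most $160\,GRT/\sqrt B$. With $q=2+2\ln m$, the number of calls to $\K_i$ is
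\[
O(\kappa\sqrt q\,B)\ \text{ for a PO},\qquad O(\kappa^2B+\kappa\sqrt q\,B)\ \text{ for an SO},\qquad O(\kappa^2B^2+\kappa\sqrt q\,B)\ \text{ for an LOO}.
\]
\end{theorem}

The algorithm stores $O(m)$ vectors and does $O(n)$ arithmetic per call and per round. As an example, consider the matrices with nuclear norm at most $\lambda\ge1$ and spectral norm at most $1$. Let $\K_1$ be the nuclear norm ball with its LOO. Let $\K_2$ be the spectral norm ball intersected with $\lambda\ball$, with its SO. Each oracle computes one leading singular pair, and $R=\kappa=\lambda$. With $O(T)$ such computations the adaptive regret is $O(G\lambda^{3/2}T^{3/4})$, whatever the size of the matrices.

\section{Randomized Algorithms for Many Sets}\label{sec:many}

Algorithm \ref{alg:mixed} visits every set at least $\kappa$ times per block. We now show that about $\kappa^{2/3}$ visits per set suffice when $m$ is large. In this section Assumption \ref{ass} holds in full, and either all sets have SOs or all have POs.

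\begin{theorem}\label{thm:many}
Let $4\le B\le T$. There are randomized algorithms that, with probability one, play only points of $\K$ and have adaptive regret at most $160\,GRT/\sqrt B$. Their expected total number of calls is
\[
\tilde O\big((m\kappa^{2/3}+\kappa^2)B\big)\ \text{ with SOs},\qquad\tilde O\big((m\kappa^{2/3}+\sqrt m\,\kappa)B\big)\ \text{ with POs}.
\]
\end{theorem}

The theorem follows from Lemma \ref{lem:ogd} and Lemmas \ref{lem:manyso} and \ref{lem:manypo} below.

\subsection{Cuts, labels and a softmax potential}

Fix an input $y$ with $\dist(y,\K)\le4\rho$. A \emph{cut} is an affine function $\ell$ with $\nr{\nabla\ell}\le1$ and $\ell\le0$ on $\K$. A number $E$ is a \emph{label} of a point $p$ if
\[
\nr{p-u}^2\le\nr{y-u}^2+E\qquad\text{for all }u\in\K.
\]
The point $y$ has label $0$, and every label is at least $-16\rho^2$. Expanding squares gives three rules for computing labels. Suppose $p,p'$ have labels $E,E'$.
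\begin{itemize}
\item For a cut $\ell$ and $h\ge0$, the point $p-h\nabla\ell$ has label $E-2h\ell(p)+h^2\nr{\nabla\ell}^2$.
\item The midpoint $\frac12(p+p')$ has label $\frac12(E+E')-\frac14\nr{p-p'}^2$.
\item A convex combination of points has the same combination of their labels as a label.
\end{itemize}

Both procedures maintain a pair $z=(A,X)$, where $X$ is a weighted sum of iterates and $A$ is their total weight. A convex function $\phi_i(z)$, which is $1$-Lipschitz in $X$, measures how far $X$ is from $A\K_i$. The potential is the convex function
\[
\Lambda(z)=\theta\ln\sum_i\exp\big(\phi_i(z)/\theta\big)\ \ge\ \max_i\phi_i(z),\qquad\theta=\frac{\rho^2}{\ln(3m)}.
\]
For a look-ahead weight $W>0$ we write $z[p]=z+W(1,p)$ and $\beta=\theta/W$. Moving $p$ by at most $\beta$ changes each $\phi_i(z[p])$ by at most $\theta$. One pass over the sets therefore gives all the softmax weights, up to constant factors, throughout a ball of radius $\beta$.

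\subsection{Close infeasible projections via SOs}

Let $\Gamma_i(X)=\inf\{t>0:X\in t\K_i\}$ be the gauge of $\K_i$. Put $\phi_i(A,X)=r(\Gamma_i(X)-A)$ for $i\in[m]$, and include a dummy term $\phi_0=0$ in $\Lambda$. Then $\Lambda\ge0$ and $\Lambda(0,0)\le\rho^2$. We approximate gauges by bisection, as in \cite{M22}.

\begin{lemma}\label{lem:gauge}
Given $i$, $z=(A,X)$ and $\omega>0$, we can compute with $O(\log(2+\nr X/\omega))$ SO calls a linear function $L_i$ such that $L_i\le\phi_i$ everywhere, $L_i(z)\ge\phi_i(z)-\omega$, and $L_i(1,\cdot)$ is a cut.
\end{lemma}

\begin{proof}
Take $L_0=0$. For $i\ge1$, bisect the interval $[0,\nr X/r]$ by testing whether $X/t\in\K_i$. This finds $t\ge\Gamma_i(X)-\omega/r$ such that either $t=0$, or the SO has separated $X/t$ from $\K_i$ by a vector $g$. Let $c=0$ in the first case and $c=tg/\ip gX$ in the second. Then $\ip cX=t$ and $\ip cu\le1$ on $\K_i$. It follows that $\ip c\cdot\le\Gamma_i$ and $\nr c\le1/r$. Take $L_i(A',X')=r(\ip c{X'}-A')$.
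\end{proof}

Algorithm \ref{alg:manyso} takes stochastic gradient steps until it leaves the ball in which its sampling weights are accurate. It then moves halfway back. This lowers the label by at least $\beta^2/4$, which pays for a new pass over the sets.

\begin{algorithm}[ht]
\KwData{point $y$; $Q=\lceil74\kappa\rceil^2$, $P=\lceil Q^{2/3}\rceil$, $h=\rho/\sqrt Q$, $W=Ph$, $\omega=\min\{\theta,Ph^2\}$}
$z\gets(0,0)$, $p\gets y$, $a\gets y$; start an epoch; keep labels for all points by the rules above\\
\For{$s=1,\dots,Q$}{
$p_s\gets p$\\
Draw $i\in\{0,\dots,m\}$ with probability proportional to $\exp(L_i(z[p])/\theta)$, where $L_i$ is the function of Lemma \ref{lem:gauge} at $z[p]$\\
$\ell\gets L_i(1,\cdot)$, $\;p\gets p-h\nabla\ell$\\
\If{$\nr{p-a}\ge\beta$, or the epoch has $P$ steps, or $s=Q$}{
Add $h(1,p_{s'})$ to $z$ for every step $s'$ of the epoch\\
Replace both $p$ and $a$ by $\frac12(p+a)$, and start a new epoch
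}}
$\ty\gets\frac1Q\sum_sp_s$, $\;x\gets\ty/(1+\delta)$\\
If the label of $\ty$ is at most $132\rho^2$ and $x\in\K$, \textbf{return} $(x,\ty)$. Otherwise start again
\caption{CIP via many SOs}\label{alg:manyso}
\end{algorithm}

\begin{lemma}\label{lem:manyso}
Algorithm \ref{alg:manyso} is a CIP procedure. It can be implemented with $\tilde O(m\kappa^{2/3}+\kappa^2)$ calls in expectation.
\end{lemma}

\begin{proof}
Any returned pair satisfies Definition \ref{def:cip}, since $\nr{x-\ty}=\delta\nr x\le\rho$. It suffices to show that one attempt succeeds with probability at least $1/2$ and has the stated expected cost.

\emph{The potential.} At any step, the convex function $\theta\ln\sum_i\exp(L_i/\theta)$ is at most $\Lambda$ everywhere and is within $\omega$ of $\Lambda$ at $z[p]$. Its gradient at $z[p]$ is the mean of the sampled $L_i$. Hence
\begin{equation}\label{eq:look}
\Lambda(z[p])-\Lambda(z)\le\omega+W\,\E\,\ell(p),
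\end{equation}
where the expectation is over the current draw. Let $J$ be the set of steps completed in the current epoch, and let $E_a,E_p$ be the labels of $a,p$. Define
\[
\hat\Lambda=\Big(1-\frac{|J|}P\Big)\Lambda(z)+\frac1P\sum_{s\in J}\Lambda(z[p_s])\ \ge0,\qquad V=\hat\Lambda+\frac{E_a+E_p}2 .
\]
Initially $V\le\rho^2$. By \eqref{eq:look}, a step increases $\hat\Lambda$ by at most $h^2+h\,\E\,\ell(p)$. It increases $E_p/2$ by at most $-h\ell(p)+h^2/2$. So it increases $V$ by at most $\frac32h^2$ in conditional expectation.

When an epoch ends, $\hat\Lambda$ is replaced by $\Lambda(z+h\sum_{s\in J}(1,p_s))$, which is no larger by Jensen's inequality. By the midpoint rule, $V$ then drops by at least $\frac14\nr{p-a}^2$. Let $D$ be the sum of $\nr{p-a}^2$ over the ends of completed epochs. Since $Qh^2=\rho^2$, after any fixed number of steps we have
\[
\E\big[V+D/4\big]\le\tfrac52\rho^2.
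\]
All labels are at least $-16\rho^2$, and so
\begin{equation}\label{eq:three}
\E\,\hat\Lambda\le18.5\rho^2,\qquad\E\,E_p\le21\rho^2,\qquad\E\,D\le74\rho^2.
\end{equation}

\emph{Success probability.} The label of $\ty$ is the average of the labels of the $p_s$. After adding $16\rho^2$ it is nonnegative with mean at most $37\rho^2$. By Markov's inequality, the label exceeds $132\rho^2$ with probability at most $1/4$. At the end $z=Qh(1,\ty)$ and $\hat\Lambda=\Lambda(z)$, which exceeds $74\rho^2$ with probability at most $1/4$. If it does not, then for every $i$,
\[
\Gamma_i(\ty)-1\le\frac{74\rho^2}{rQh}\le\frac{\rho}{r\kappa}=\delta,
\]
and hence $x\in\K$.

\emph{Cost.} By \eqref{eq:three}, the expected number of epochs is at most
\[
1+\frac QP+\frac{74\rho^2}{\beta^2}=1+\frac QP+\frac{74P^2\ln^2(3m)}Q=\tilde O(\kappa^{2/3}).
\]
At the start of an epoch, apply Lemma \ref{lem:gauge} to all sets at $z[a]$, and store the resulting approximations $t_i$ of $\phi_i(z[a])$. To draw an index, propose $i$ with probability proportional to $\exp(t_i/\theta)$, compute $t_i'=L_i(z[p])$, and accept with probability $\exp((t_i'-t_i)/\theta-2)$. Since $\nr{p-a}<\beta$ and $\omega\le\theta$, we have $|t_i'-t_i|\le2\theta$. So the accepted index has the required distribution, and $O(1)$ proposals are needed on average. All iterates have norm at most $\nr y+Qh$, so each use of Lemma \ref{lem:gauge} costs $\tilde O(1)$ calls. The final membership test costs $m$ calls.
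\end{proof}

\subsection{Close infeasible projections via POs}

With projections we can use the smooth functions
\[
\phi_i(A,X)=\sqrt{\theta^2+\dist^2(X,A\K_i)},\qquad A\ge0,\ i\in[m],
\]
with no dummy term. Again $\Lambda\ge0$ and $\Lambda(0,0)\le\rho^2$. Each $\phi_i$ is jointly convex, because $\dist(X,A\K_i)$ is. As a function of $X$ it is the infimal convolution of $\sqrt{\theta^2+\nr\cdot^2}$ with a convex indicator, so it is $1$-Lipschitz and $(1/\theta)$-smooth.

For $z=(A,X)$ with $A>0$, let $v_i$ be the projection of $X/A$ onto $\K_i$. The gradient of $\phi_i$ in $X$ is $g_i=(X-Av_i)/\phi_i(z)$, and $\ip{g_i}{u-v_i}\le0$ for $u\in\K_i$. Hence, for all $A'\ge0$, $X'$ and $u\in\K_i$,
\[
\sqrt{\theta^2+\nr{X'-A'u}^2}\ge\phi_i(z)+\ip{g_i}{X'-A'u-(X-Av_i)}\ge\phi_i(z)+\ip{g_i}{X'-X-(A'-A)v_i}.
\]
So $(-\ip{g_i}{v_i},g_i)$ is a subgradient of $\phi_i$ at $z$, and $\ip{g_i}{\cdot-v_i}$ is a cut. Let $\ell_p$ be the softmax-weighted average of these cuts, computed at $z[p]$. It is a cut, it costs $m$ calls, and by convexity
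\begin{equation}\label{eq:look2}
\Lambda(z[p])-\Lambda(z)\le W\ell_p(p).
\end{equation}
Given $z$ and a point $a$, define for $p\in a+\beta\ball$
\[
Z(p)=\exp\frac{\Lambda(z[p])-\Lambda(z[a])}\theta,\qquad h(p)=\min\Big\{\frac{WZ(p)}3,\frac\beta{\nr{\nabla\ell_p}}\Big\},\qquad F(p)=a-h(p)\nabla\ell_p.
\]
On this ball $1/3\le Z\le3$, and so $h\le W$.

\begin{algorithm}[ht]
\KwData{point $y$; $k=\max\{\kappa^{2/3},\kappa/\sqrt m\}$, $A_*=13\kappa\rho$, $W=A_*/k$, $\omega=\rho^2/A_*$}
$z=(A,X)\gets(0,0)$, $a\gets y$\\
\While{$A<A_*$}{
Use Prox-SVRG to find $p\in a+\beta\ball$ with $\nr{F(p)-p}\le\omega$\\
$h\gets h(p)$, $\;a\gets F(p)$, $\;z\gets z+h(1,a)$
}
\textbf{return} $x=\ty/(1+\delta)$ and $\ty$, where $\ty=X/A$
\caption{CIP via many POs}\label{alg:manypo}
\end{algorithm}

\begin{lemma}\label{lem:manypo}
Algorithm \ref{alg:manypo} is a CIP procedure. It makes $\tilde O(m\kappa^{2/3}+\sqrt m\,\kappa)$ calls in expectation.
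\end{lemma}

\begin{proof}
Consider one iteration, with $a^+=F(p)$ and $z^+=z+h(1,a^+)$. Convexity, inequality \eqref{eq:look2}, and the Lipschitz properties of $\Lambda$ and $\ell_p$ give
\[
\Lambda(z^+)-\Lambda(z)\le\frac hW\big(\Lambda(z[a^+])-\Lambda(z)\big)\le h\big(\ell_p(p)+\omega\big)\le h\big(\ell_p(a^+)+2\omega\big).
\]
Since $h\ell_p(a)=h\ell_p(a^+)+\nr{a^+-a}^2$, the label $E_a$ changes by $-2h\ell_p(a^+)-\nr{a^+-a}^2$. Let $D$ be the running sum of $\nr{a^+-a}^2$. The weight $A$ never exceeds $2A_*$, so at all times
\[
\Lambda(z)+\tfrac12E_a+\tfrac12D\le\rho^2+4A_*\omega=5\rho^2.
\]
It follows that $E_a\le10\rho^2$, $\Lambda(z)\le13\rho^2$ and $D\le26\rho^2$.

Every iteration has $h\ge W/9$ or $\nr{a^+-a}=\beta$. The number of iterations is therefore at most
\[
18k+26\rho^2/\beta^2=\tilde O(k+\kappa^2/k^2)=\tilde O(k).
\]
The output $\ty$ is a convex combination of the iterates, so it has label $10\rho^2$. Also $\dist(\ty,\K_i)\le13\rho^2/A_*=\delta r$ for all $i$. By Observation \ref{obs}, $x\in\K$, and $\nr{x-\ty}\le\rho$.

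It remains to find $p$ with $\tilde O(m)$ calls in expectation. Let $\pi$ be the softmax weights at $z[a]$. Let $\psi(t)=\exp(t)$ for $t\le1$, continued by its tangent line for $t>1$. On $a+\beta\ball$ we have $Z=\sum_i\pi_iZ_i$, where
\[
Z_i(p)=\psi\Big(\frac{\phi_i(z[p])-\phi_i(z[a])}\theta\Big).
\]
The argument of $\psi$ is convex, $(1/\beta)$-Lipschitz and $(1/\beta^2)$-smooth in $p$. So $Z_i$ is convex and $(6/\beta^2)$-smooth on $\reals^n$, and its gradient costs one projection.

Apply Lemma \ref{lem:svrg}, starting at $a$, with $H(p)=\frac3{2\theta}\nr{p-a}^2$ on $a+\beta\ball$ and $H=\infty$ elsewhere. The initial gap is at most $1$. The ratio $L/\mu$ is $\chi=2\theta/\beta^2=\tilde O(\kappa^2/k^2)=\tilde O(m)$. Since $\nabla Z(p)=Z(p)\nabla\ell_p/\beta$, the point $F(p)$ is the projection of $a-\frac\theta3\nabla Z(p)$ onto the ball. So $F$ is $\chi$-Lipschitz and fixes the minimizer $p^*$ of $Z+H$. By strong convexity,
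\[
\nr{F(p)-p}\le(1+\chi)\nr{p-p^*}\le(1+\chi)\sqrt{\theta\cdot\mathrm{gap}(p)}.
\]
We test the stopping condition after each stage, using $m$ calls. The expected gap decays geometrically, so by Markov's inequality $\tilde O(1)$ stages are needed in expectation. The total cost is $\tilde O(mk)$.
\end{proof}

\section{Lower Bounds}

A learner in this section may be randomized and may use unlimited computation. It knows all the parameters and sees each loss function after playing. It must play points of $\K$.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $m\ge2$, $\kappa\ge24$ and $T^{-1/2}\le\epsilon\le1/200$. In a sufficiently large dimension, consider a learner whose expected static regret is at most $\epsilon GRT$ on every instance that satisfies Assumption \ref{ass} and has linear losses fixed in advance. On some such instance, its expected number of calls to $\K_1,\dots,\K_{m-1}$ is at least
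\[
c\,\frac{m\kappa^{2/3}+\sqrt m\,\kappa}{\epsilon^2}\ \text{ with POs},\qquad c\,\frac{m\kappa^{2/3}+\kappa^2}{\epsilon^2}\ \text{ with SOs},\qquad c\,\frac{m\kappa^2}{\epsilon^4}\ \text{ with LOOs}.
\]
This holds even if $\K_m$ is given to the learner explicitly.
\end{theorem}

\subsection{A common framework}

By rescaling, assume $R=2$ and $G=\sqrt2$. Put
\[
m'=m-1,\quad\sigma=\frac6\kappa\le\frac14,\quad r=\frac\sigma3,\quad M=\Big\lfloor\frac1{2(100\epsilon)^2}\Big\rfloor,\quad\alpha=\frac1{\sqrt{2M}}\ge100\epsilon.
\]
Points have the form $x=(x_0,x',x'')\in\reals\times\reals^d\times\reals^d$. We call $s(x)=1-x_0$ the \emph{slack} of $x$. In every instance the learner pays $s(x)$, and in return the constraints are relaxed by only $\sigma s(x)$. Our losses are affine, and their constant terms do not affect the regret.

Each instance is built from a \emph{frame}, which is a uniformly random orthonormal family in $\reals^d$, and from independent uniform indices in $[m']$, called \emph{owners}. The set $\K_m$ is never random. For each oracle we give a budget $N$ and a random instance with two properties:
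\begin{itemize}
\item[(P1)] The losses are nonnegative on $\K$, and some point of $\K$ has loss at most $\alpha/100$ on every round.
\item[(P2)] Every learner that makes at most $N$ calls has total loss at least $\alpha T/8$ with probability at least $0.74$.
\end{itemize}
These properties force at least $(N+1)/4$ calls in expectation. Indeed, a learner with a smaller expectation exceeds $N$ calls with probability below $1/4$. Compare it with the learner that plays $0$ forever instead of making call $N+1$. By (P2), the original learner has total loss at least $\alpha T/8$ with probability at least $0.49$. By (P1), its expected regret is at least $\alpha T/20\ge5\epsilon T>\epsilon GRT$.

To prove (P2) we analyze a \emph{simulation}. In it, frame vectors and owners are revealed gradually, and everything shown to the learner is computed from revealed data. The history consists of these data and the learner's random seed. A \emph{test vector} is a vector in $\reals^d$ determined by the history. A \emph{guess} reveals only whether a hidden owner equals a given index.

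\begin{lemma}\label{lem:sim}
\begin{enumerate}
\item Fix $\tau>0$ and suppose there are at most $2(N+T)$ test vectors. If $d$ is large enough, the following \emph{good event} has probability at least $0.99$: every test vector $v$ satisfies $|\ip\nu v|\le\tau\nr v$ for all frame vectors $\nu$ that are hidden when $v$ is determined.
\item With at most $Q$ guesses in total, the expected number of owners guessed correctly is at most $4Q/m'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be the size of the frame. Given the history, a hidden frame vector is uniform on the unit sphere orthogonal to the revealed ones. So $\E\ip\nu v^2\le\nr v^2/(d-D)$. By Markov's inequality and a union bound, the good event fails with probability at most $2(N+T)D/(\tau^2(d-D))$.

Given the history, a hidden owner is uniform on the indices not yet guessed for it. Each of the first $m'/2$ guesses for an owner thus succeeds with probability at most $2/m'$. At most $2Q/m'$ owners receive more than $m'/2$ guesses.
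\end{proof}

In each construction we show that, on the good event, every simulated answer equals the true one. By induction, the simulation then coincides with the real game. The number $\tau$ is chosen small enough in terms of all the other parameters, and $d$ is chosen last.

For POs and LOOs, we split the rounds into $M$ consecutive phases of length at least $T/(2M)$. In phase $b$ the loss is
\[
f^b(x)=s(x)+\alpha-\ip{\xi_b}{x''},
\]
where $\xi_b$ is a frame vector. We will define an integer $k$, set $N=\lfloor Mm'k/32\rfloor$, and define when a phase is \emph{solved}. We then verify:
\begin{itemize}
\item[(Q1)] The expected number of solved phases is at most $4N/(m'k)\le M/8$.
\item[(Q2)] On the good event, every play in an unsolved phase has loss at least $\alpha/2$.
\end{itemize}
By (Q1), at least half of the phases are unsolved with probability at least $3/4$. Together with (Q2) and the nonnegativity of the losses, this gives (P2).

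\subsection{Projection oracles}

Let $k=\lfloor\max\{(2\sigma)^{-2/3},(2\sigma\sqrt{m'})^{-1}\}\rfloor\ge1$, so that
\begin{equation}\label{eq:k}
2\sigma\min\{k^{3/2},k\sqrt{m'}\}\le1.
\end{equation}
The frame is $(\nu_{b,j})$ for $b\in[M]$ and $0\le j\le k$, with $\xi_b=\nu_{b,0}$. For $j\in[k]$, \emph{link} $(b,j)$ has its own owner, and its value is
\[
\lambda_{b,j}(x)=\omega_j\ip{\nu_{b,j-1}}{x''}-\ip{\nu_{b,j}}{x'}-4\tau,\qquad\omega_1=k^{-1/2},\quad\omega_j=1\ \ (j>1).
\]
Define $\K_m=\{x\in2\ball:\nr{x'-x''}\le\sigma s(x)\}$. For $i\in[m']$, define
\[
\K_i=\Big\{x\in2\ball:\ f^b(x)\ge0\text{ for all }b,\quad\Big(\sum_{(b,j)\text{ owned by }i}\max\{\lambda_{b,j}(x),0\}^2\Big)^{1/2}\le\sigma s(x)\Big\}.
\]
All these sets are convex. They contain $r\ball$, because there the left sides of the cone constraints are at most $\nr{x'}+\nr{x''}\le\sqrt2r\le\sigma s(x)$, and $f^b(x)\geq1-\sqrt2r$. Let
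\[
u'=\alpha\sum_b\Big(\xi_b+k^{-1/2}\sum_{j=1}^k\nu_{b,j}\Big).
\]
Then $\nr{u'}=1$, and $(1,u',u')$ lies in $\K$ and has zero loss. This proves (P1).

\emph{Simulation.} When phase $b$ starts, reveal $\xi_b$ and all data of earlier phases. The \emph{frontier} is the first link $(b,j)$ of the current phase whose vector $\nu_{b,j}$ is hidden, if there is one. A call to $\K_i$ counts as a guess that $i$ owns the frontier. If the guess is correct, reveal $\nu_{b,j}$.

Then answer the query $p$ by its projection $v$ onto a relaxation of $\K_i$. The relaxation omits every link $(b,j)$ with $\nu_{b,j}$ hidden, and every constraint $f^b\ge0$ with $\xi_b$ hidden. To show that $v$ is the true answer, it suffices to show that $v\in\K_i$.

Let $U$ be the span of the vectors revealed \emph{before} the call. The relaxation involves $x''$ only through the ball constraint and the component of $x''$ in $U$. Projecting $v''$ onto $U+\operatorname{span}(p'')$ therefore preserves membership, and it does not increase the distance to $p$. By uniqueness of the projection, $v''\in U+\operatorname{span}(p'')$.

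Take as test vectors the component of $p''$ orthogonal to $U$, determined before the call, and $v'$, determined after it. On the good event,
\[
|\ip\nu{v''}|\le2\tau\ \text{ if $\nu$ was hidden before the call},\qquad|\ip\nu{v'}|\le2\tau\ \text{ if $\nu$ is hidden after it}.
\]
An omitted link $(b,j)$ of $\K_i$ was not the frontier, since the guess would then have revealed it. So $\nu_{b,j-1}$ was hidden before the call, and $\lambda_{b,j}(v)\le0$. An omitted constraint $f^b\geq0$ holds because $s(v)\ge0$ and $2\tau\le\alpha$. Hence $v\in\K_i$.

\emph{Loss.} A phase is solved if all $k$ of its owners are guessed correctly. Lemma \ref{lem:sim} gives (Q1). Let $x\in\K$ be a play in an unsolved phase $b$, and take $x'$ as a test vector. Then $\ip{\nu_{b,k}}{x'}\le2\tau$. Telescoping along the links gives
\[
\frac{\ip{\xi_b}{x''}}{\sqrt k}=\sum_{j=1}^k\big(\lambda_{b,j}(x)+4\tau\big)+\sum_{j=1}^{k-1}\ip{\nu_{b,j}}{x'-x''}+\ip{\nu_{b,k}}{x'}.
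\]
Suppose $\K_i$ owns $k_i$ links of this phase. By Cauchy-Schwarz,
\[
\sum_j\lambda_{b,j}(x)\le\sigma s(x)\sum_i\sqrt{k_i}\le\sigma s(x)\min\{k,\sqrt{m'k}\}.
\]
The second sum is at most $\sigma s(x)\sqrt k$, which is no larger than this bound. By \eqref{eq:k},
\[
\ip{\xi_b}{x''}\le s(x)+\sqrt k(4k+2)\tau\le s(x)+\alpha/2.
\]
This is (Q2). The number of calls is therefore $\Omega(Mm'k)=\Omega((m\kappa^{2/3}+\sqrt m\,\kappa)/\epsilon^2)$.

\subsection{Linear optimization oracles}

Let $k=\lfloor(4\alpha\sigma)^{-2}\rfloor\ge1$, $J=N+k$ and $\tau_1=\alpha/(200(M+2)J)$. The frame consists of $\xi_1,\dots,\xi_{M+1}$ and of $\nu_{b,i,j}$ for $(b,i,j)\in[M]\times[m']\times[J]$. Each \emph{level} $b\in[M]$ has one owner. The \emph{atoms} of set $i$ at level $b$ are
\[
\big(1-\tau_1(bJ+j)\big)\cdot\big(1,\ \nu_{b,i,j},\ \alpha(\xi_1+\dots+\xi_b)\big).
\]
Here $j$ ranges over $[k]$ if $i$ owns the level, and over $[J]$ otherwise. All the sets also share one atom at level $M+1$, namely
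\[
u=\big(1-\tau_1((M+1)J+1)\big)\cdot\big(1,\ 0,\ \alpha(\xi_1+\dots+\xi_{M+1})\big).
\]
For $i\in[m']$, let $\K_i$ be the convex hull of $r\ball$ and the atoms of set $i$. Let $\K_m=\{x\in2\ball:\nr{x'}\le\sigma s(x)\}$. Every atom has norm at most $\sqrt3$, so Assumption \ref{ass} holds. Each $f^b$ is nonnegative on the atoms and on $r\ball$. Also $u\in\K$ and $f^b(u)\le\alpha/100$. This proves (P1).

Order the atoms of each set lexicographically by $(b,j)$. When asked to maximize $\ip c\cdot$ with $\nr c=1$, the LOO returns the first maximizer in the list consisting of $rc$ followed by the atoms. It returns $0$ for the zero query.

\emph{Simulation.} The simulation has a current level $l$. At level $l$, the vectors $\xi_1,\dots,\xi_l$ and all data of lower levels are revealed. At level $M+1$ everything is revealed. When phase $b$ starts, the level is raised to $b$ if it is lower.

At a level $l\le M$, a call to $\K_i$ reveals the first hidden atom of $\K_i$. It is answered using only $rc$ and the revealed atoms. The $k$-th call to $\K_i$ at this level counts as a guess that $i$ is the owner. If the guess is correct, the level increases after the call is answered. With these rules, the atom revealed by a call always belongs to the current level.

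Take $c'$ and $c''$ as test vectors, and put $y=(1,0,\alpha(\xi_1+\dots+\xi_l))$. Consider any atom that was hidden before the call. On the good event, its inner product with $c$ is its shrinking factor times a number within $(M+2)\tau$ of $\ip cy$. There are two cases.
\begin{itemize}
\item If $\ip cy\le r/2$, then all such atoms are worse than $rc$.
\item If $\ip cy>r/2$, then the first such atom beats each later one by at least $\tau_1r/2-2(M+2)\tau>0$.
\end{itemize}
In both cases the simulated answer is the true one.

\emph{Loss.} Phase $b$ is solved if the owner of level $b$ is guessed correctly. There are at most $N/k$ guesses, so Lemma \ref{lem:sim} gives (Q1). In an unsolved phase $b$ the level equals $b$ throughout. Taking $x''$ as a test vector, every play $x$ in this phase has $\ip{\xi_{b+1}}{x''}\le2\tau$.

The play lies in the set that owns level $b$. Absorbing the shrinking factors into the coefficients, we can write
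\[
x=\sum_a\lambda_aa+\mu z,\qquad\lambda_a,\mu\ge0,\quad\sum_a\lambda_a+\mu\le1,\quad\nr z\le r,
\]
where $a$ ranges over the unshrunk atoms of that set. Abbreviate $s=s(x)$. Then $s\ge\mu(1-r)$, and so $\nr{\mu z}\le\sigma s$.

Let $w_=$ and $w_>$ be the sums of the coefficients at level $b$ and above level $b$. Since $x\in\K_m$, we have $\nr{x'}\le\sigma s$. The $k$ coefficients at level $b$ thus have Euclidean norm at most $2\sigma s$, and $w_=\le2\sqrt k\,\sigma s$. The inner product with $\xi_{b+1}$ gives $\alpha w_>\le\sigma s+2\tau$. Therefore
\[
\ip{\xi_b}{x''}\le\alpha w_=+\alpha w_>+\sigma s\le\big(2\alpha\sigma\sqrt k+2\sigma\big)s+2\tau\le s+\alpha/2.
\]
This is (Q2). The number of calls is $\Omega(Mm'k)=\Omega(m\kappa^2/\epsilon^4)$.

\subsection{Separation oracles}

A PO implements an SO, so the bound for POs already gives $\Omega(m\kappa^{2/3}/\epsilon^2)$. For the other term, let $D=\lfloor(\alpha\sigma)^{-2}\rfloor$ and $N=D-1$, and take a frame $\nu_1,\dots,\nu_D$. Let $\K_i=2\ball$ for $i\ge2$, and
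\[
\K_1=\big\{x\in2\ball:\ x_0\le1,\quad\alpha\sigma x_0-\ip{\nu_j}{x'}\le\sigma s(x)+4j\tau\ \text{ for }j\in[D]\big\}.
\]
This set contains $r\ball$. The loss is $s(x)$ on every round, and it vanishes at $(1,\alpha\sigma\sum_j\nu_j,0)\in\K$. This proves (P1). The SO returns the normal of the first violated constraint, in the order written.

In the simulation, call $j$ reveals $\nu_j$ and ignores the later constraints. For a query $p\in2\ball$, take $p'$ as a test vector. On the good event, $|\ip{\nu_l}{p'}|\le2\tau$ for all $l\ge j$. Constraint $j$ then implies all the later ones, so the simulated answer is correct.

The vector $\nu_D$ is never revealed. On the good event, every play therefore satisfies
\[
\alpha\sigma(1-s(x))\le\sigma s(x)+(4D+2)\tau,
\]
which gives $s(x)\ge\alpha/4$ for small $\tau$. This proves (P2) and the bound $\Omega(D)=\Omega(\kappa^2/\epsilon^2)$. Taking the larger of the two bounds completes the proof of Theorem \ref{thm:lower}. \qed

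\end{document}
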